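# Feedforward Hebbian Learning with Nonsymmetric Lateral Connections: a Lyapunov Function or Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—The fixed lateral weight matrices for which feedforward Hebbian learning has a Lyapunov function, whatever the input patterns, are determined exactly. The condition is that reciprocal weights never have opposite signs and that every loop has the same product of weights in both directions. If it holds, an explicit lexicographic Lyapunov function exists, and learning converges whenever the equilibria are isolated. If it fails, by however little, then any flow on any closed manifold can be approximated on an attractor of the learning equations by choosing the inputs alone. The dichotomy holds for every bounded sigmoid for which the activation dynamics is globally stable. It turns Troyer's sufficient condition of symmetry into a necessary and sufficient condition.

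**Keywords**—Lyapunov functions, Hebbian learning, Nonsymmetric connections, Competitive learning, Invariant manifolds, Chaos.

## 1. INTRODUCTION

Convergence proofs for recurrent networks have long relied on symmetric connections (Cohen & Grossberg, 1983; Hopfield, 1984). Troyer (1996) carried this approach from activation dynamics to learning. He studied a layer of nonlinear output units with fixed lateral weights \(T\) and Hebbian feedforward weights, and found a Lyapunov function for the averaged learning equations when \(T\) is symmetric. The general form of his theorem also allows \(PT\) to be symmetric for a positive diagonal matrix \(P\). Related later work lets the lateral weights learn but keeps them symmetric (Seung & Zung, 2017; Pehlevan et al., 2018), with convergence results for linear units (Centorrino et al., 2025; Lipshutz & Lipshutz, 2026). Ninou et al. (2025) note that Hebbian learning in excitatory–inhibitory networks need not be a gradient flow. That does not decide whether it converges, and to our knowledge the matrices \(T\) that guarantee convergence have not been identified.

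This paper identifies them. The Lyapunov theorem extends to a class of matrices that we call *loop symmetric*. The principal new result is the converse. For every other matrix, suitable input patterns make the weights follow a stable limit cycle, a chaotic attractor, or an approximation to any prescribed flow. This happens even though the activities have a unique, globally attracting equilibrium for every input.

Section 2 defines the model and Section 3 gives a small example. The characterization is stated in Section 4, and its two halves are developed in Sections 5 and 6. Section 7 compares it with results on additive networks, and Section 8 applies it to competitive learning. Complete proofs are in the Appendix.

## 2. MODEL AND NOTATION

There are \(N\) output nodes, joined by an arbitrary real matrix \(T\). The transfer function \(g\) is continuously differentiable and nondecreasing, and acts on vectors componentwise. We call \(g\) a *sigmoid* if it is also bounded and nonconstant. With afferent input \(a\in\mathbb R^N\), the activities obey

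\[
\dot y=-y+Tg(y)+a. \tag{1}
\]

Throughout we make the stability assumption used in Troyer's proof.

**(H)** For every \(a\), eqn (1) has a globally attracting equilibrium \(y(a)\), and the eigenvalues of the linearization there have negative real parts.

The output at equilibrium is \(F(a)=g(y(a))\). By the implicit function theorem \(F\) is \(C^1\), with derivative

\[
R(a)=D(I-TD)^{-1},\qquad D=\operatorname{diag}\big(g'(y_i(a))\big). \tag{2}
\]

For a sigmoid with \(g'\le\beta\), a familiar sufficient condition for (H) is

\[
\lambda_{\max}\big(\tfrac12(T+T^\top)\big)<1/\beta \tag{4}
\]

(Forti & Tesi, 1995; see Section A1).

An *environment* is a finite set of patterns \(x^\alpha\in\mathbb R^d\) with probabilities \(p^\alpha>0\). The number \(d\) of input nodes is part of the environment. The feedforward weights form an \(N\times d\) matrix \(W\) with rows \(W_i\), and learn according to

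\[
\dot W=-W+\sum_\alpha p^\alpha F(Wx^\alpha)(x^\alpha)^\top. \tag{3}
\]

We write \(y^\alpha=y(Wx^\alpha)\) and \(z^\alpha=F(Wx^\alpha)\). Standard unit vectors are denoted by \(e_k\), and "smooth" means \(C^\infty\).

## 3. AN EXAMPLE: AN EXCITATORY–INHIBITORY PAIR

Take \(g=\tanh\) and two output nodes with \(T_{21}=-T_{12}=\lambda\) and \(T_{11}=T_{22}=0\), where \(0<\lambda<1\). Condition (4) holds. Present a single scalar pattern \(x\), and put \(s=x^2\). In terms of \(a=Wx\), eqn (3) becomes \(\dot a=-a+sF(a)\).

The eigenvalues at the origin have real part \(-1+s/(1+\lambda^2)\). At any other equilibrium, \(y=sz+Tz\) and both coordinates of \(z\) are nonzero. The numbers \(\phi_i=y_i/z_i>1\) then satisfy

\[
\phi_1-s=-\lambda z_2/z_1,\qquad \phi_2-s=\lambda z_1/z_2 .
\]

The system is invariant under a quarter turn, so we may assume \(|z_1|\ge|z_2|\), which gives \(\phi_1\ge\phi_2\). The two displayed quantities have opposite signs. Hence \(s-\phi_2\ge\lambda\), and \(s>1+\lambda\).

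For \(1+\lambda^2<s\le1+\lambda\), therefore, the origin is the only equilibrium and it repels. Trajectories are bounded, so by the Poincaré–Bendixson theorem all the others approach periodic orbits. An arbitrarily weak loop has prevented learning from converging.

## 4. LOOP SYMMETRY

Call \(T\) **loop symmetric** if

\[
T_{ij}T_{ji}\ge0\quad\text{for all } i,j, \tag{5}
\]

and, for all distinct nodes \(i_1,\dots,i_k\) with \(k\ge3\),

\[
T_{i_1i_2}T_{i_2i_3}\cdots T_{i_ki_1}=T_{i_2i_1}T_{i_3i_2}\cdots T_{i_1i_k}. \tag{6}
\]

Equation (6) has the form of Kolmogorov's criterion for reversible Markov chains. Symmetric matrices are loop symmetric, and so are all triangular matrices.

A *lexicographic Lyapunov function* is a continuous map \((V_1,\dots,V_r)\) from weight space to \(\mathbb R^r\) that strictly decreases, in dictionary order, along every nonconstant trajectory. For \(r=1\) it is an ordinary strict Lyapunov function.

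**Theorem 1.** *Let \(g\) be a sigmoid and assume (H). The following are equivalent.*

*(a) \(T\) is loop symmetric.*

*(b) In every environment, eqn (3) has a lexicographic Lyapunov function.*

*(c) In every environment, every trajectory satisfies \(t^{-1}\int_0^t|\dot W|^2\to0\).*

*(d) In no environment does eqn (3) have an attracting limit cycle.*

Condition (a) does not involve \(g\). As long as (H) holds, the shape and gain of the sigmoid have no bearing on whether convergence is guaranteed. Theorem 1 follows from the two sharper theorems below.

## 5. A LYAPUNOV FUNCTION

Draw an arrow from \(j\) to \(i\) when \(T_{ij}\ne0\), and call the strongly connected components of this graph *modules*. Number them \(J_1,\dots,J_r\) so that arrows between modules run from lower to higher numbers. By Lemma 1 of the Appendix, \(T\) is loop symmetric exactly when there are numbers \(P_i>0\) with

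\[
P_iT_{ij}=P_jT_{ji}\quad\text{whenever } i,j \text{ lie in the same module.} \tag{7}
\]

The connections from one module to a later one may have any signs and sizes. Let \(\Gamma'=g\), and define

\[
V_k(W)=\sum_{i\in J_k}P_i\Big[\tfrac12|W_i|^2-\sum_\alpha p^\alpha\Big(\Gamma(y_i^\alpha)-\tfrac12\sum_{j\in J_k}T_{ij}z_i^\alpha z_j^\alpha\Big)\Big]. \tag{8}
\]

**Theorem 2** (Lyapunov Theorem). *Assume (H), let \(T\) be loop symmetric, and fix any environment.*

*(i) \((V_1,\dots,V_r)\) is a lexicographic Lyapunov function for eqn (3).*

*(ii) If \(g\) is bounded, every trajectory satisfies \(t^{-1}\int_0^t|\dot W|^2=O\big(t^{-1/2^{r-1}}\big)\) as \(t\to\infty\).*

*(iii) If \(g\) is bounded and the equilibria of eqn (3) are isolated, every trajectory converges to an equilibrium. There is then also a continuous real-valued function that strictly decreases along every nonconstant trajectory.*

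Troyer likewise assumes isolated equilibria in order to deduce convergence.

The theorem rests on the identity

\[
\dot V_k=-\sum_{i\in J_k}P_i|\dot W_i|^2-\sum_\alpha p^\alpha\sum_{i\in J_k}\ \sum_{j\in J_1\cup\dots\cup J_{k-1}}P_iT_{ij}\,z_i^\alpha\,\dot z_j^\alpha . \tag{9}
\]

A module can gain energy only while an earlier module is still changing. Treating a network as a cascade of convergent parts is an idea of Hirsch (1989). Expressing the energy as a function of the weights is standard in the work of Seung and Zung (2017) and Pehlevan et al. (2018).

The matrices covered by Troyer's theorem are the loop symmetric ones with no connections between modules. For these the last term of (9) is absent, and \(\sum_kV_k\) is itself a strict Lyapunov function. When \(T\) is symmetric, \(P_i=1\) and \(g\) is invertible, this sum equals his function \(L\) plus \(\frac12|\dot W|^2\), up to a constant.

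## 6. UNIVERSALITY

We now describe what happens when loop symmetry fails. Let \(Z\) be a \(C^1\) vector field with flow \(\Phi^t\). A closed invariant \(C^1\) submanifold \(M'\) (compact, without boundary) is *normally attracting* if there are constants \(C\) and \(\ell_\perp>\ell_\parallel>0\) such that, for \(t\ge0\),

\[
\|D\Phi^t \text{ on the normal bundle of } M'\|\le Ce^{-\ell_\perp t},\qquad
\|D\Phi^{-t}|_{TM'}\|\le Ce^{\ell_\parallel t}.
\]

The normal bundle is the quotient of the ambient tangent bundle by \(TM'\). Such a manifold attracts a full neighborhood of itself.

Let \(M\) be a closed smooth manifold, and let \(\mathcal U\) be a nonempty open set in the space of \(C^1\) vector fields on \(M\). We say that \(Z\) **realizes** \(\mathcal U\) on \(M'\) if

- \(M'\) is normally attracting;
- some smooth map \(\pi\) from a neighborhood of \(M'\) to \(M\) restricts to a diffeomorphism \(M'\to M\);
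- \(\pi\) carries \(Z|_{M'}\) to a positive constant multiple of a member of \(\mathcal U\).

One should think of \(\mathcal U\) as an arbitrarily small neighborhood of a prescribed vector field.

**Theorem 3** (Universality Theorem). *Let \(g\) be a sigmoid, assume (H), and suppose that \(T\) is not loop symmetric. For every \(M\) and \(\mathcal U\) as above, there is an environment in which eqn (3) realizes \(\mathcal U\). It continues to do so after any sufficiently small change in the patterns and their probabilities. An attracting limit cycle can be obtained with \(N+2\) input nodes.*

For example, let \(\mathcal U\) be a small neighborhood of the suspension of a hyperbolic automorphism of the two-torus. That flow is structurally stable, so learning has a chaotic attractor for an open set of environments. Boundedness of \(g\) cannot simply be dropped, since a linear \(g\) makes eqn (3) linear.

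The proof has three parts. First, any failure of loop symmetry, even on a long loop, can be detected in the mutual responses \(R_{ij}\) and \(R_{ji}\) of just two nodes. Second, we design patterns that nearly cancel the decay of selected weights onto those two nodes. These weights then move slowly, according to

\[
\dot\xi=\nabla U(\xi)+Cv,\qquad \dot v=Kv-C^\top\xi,\qquad \xi\in\mathbb R^n,\ v\in\mathbb R^q, \tag{10}
\]

where the polynomial \(U\), the matrix \(C\) and the scalar \(K\) can be chosen freely. Third, we show that the systems (10) realize every \(\mathcal U\).

## 7. RELATION TO ADDITIVE NETWORKS AND CIRCUIT EQUATIONS

For the activation dynamics of additive networks, Di Marco et al. (2002) found limit cycles arbitrarily near certain symmetric matrices. Vakulenko (2000), developing the realization method of Poláčik (1995), showed that such networks can generate any structurally stable behavior. Theorem 3 uses the same notion of realization, with a different choice of what is held fixed. In Vakulenko's result the recurrent network is designed to produce the target behavior. Here \(N\), \(T\) and \(g\) are given in advance, and only the inputs are chosen.

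Equations (10) are gradient equations for an indefinite metric. They occur in the circuit theory of Brayton and Moser (1964), and in a related form in excitatory–inhibitory networks (Seung et al., 1998). Our proof that they are universal borrows two devices that Tao (2017) used for potential wells: lifting a flow to the cotangent bundle, and applying Nash's embedding theorem. We must in addition make the embedded manifold attracting and allow the flow to have rest points.

## 8. COMPETITIVE LEARNING WITH UNEQUAL INHIBITION: ANALYSIS

The network of Amari and Takeuchi (1978) has \(T_{ij}=-\lambda<0\) for all \(i,j\). Suppose more generally that \(T_{ij}=-\lambda_{ij}<0\), that \(g\) is a sigmoid, and that (H) holds. Condition (5) is automatic, and every loop can be cut into triangles. By Theorem 1, a Lyapunov function exists in every environment if and only if

\[
\lambda_{ij}\lambda_{jk}\lambda_{ki}=\lambda_{ji}\lambda_{kj}\lambda_{ik}\quad\text{for all distinct } i,j,k. \tag{11}
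\]

Inhibition relayed through one linear interneuron has the form \(\lambda_{ij}=b_ic_j\). It satisfies (11) however unequal the strengths \(b_i\) and \(c_j\) may be.

Direct inhibition is more fragile. Start from uniform inhibition with \(N\ge3\) and \(g'\le\beta\), and change one off-diagonal weight by \(\varepsilon\), where \(0<|\varepsilon|<\min(\lambda,1/\beta)\). Condition (4) still holds, but (11) fails. By Theorem 3, this purely inhibitory network has chaotic learning dynamics in some environments.

At the opposite extreme, let each node act only on nodes of higher index. Then (H) holds for weights of any size, as one sees by solving (1) node by node, and Theorem 2 applies. So a completely one-sided network has a Lyapunov function, while a nearly symmetric one may not.

## 9. DISCUSSION

For a sigmoid network satisfying (H) there are only two possibilities. Either learning has a lexicographic Lyapunov function in every environment, or the environment can impose arbitrary dynamics on it. A finite list of conditions on \(T\) decides which. Loop symmetry is thus the weakest hypothesis on the lateral weights under which a Lyapunov theorem can hold for all inputs.

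Theorem 3 is an existence result. Its environments depend on \(T\) and \(g\), and their patterns have entries of both signs. We give no bound on the number or length of the patterns, and the attractors need not attract all initial weights. It remains open which matrices guarantee convergence when the patterns are required to be nonnegative, and how common nonconvergence is in random environments.

## NOMENCLATURE

- \(a,\ y,\ z\): afferent input, activity and output
- \(F,\ R\): equilibrium response and its derivative
- \(g,\ \Gamma\): transfer function and an antiderivative
- \(J_k,\ V_k\): the \(k\)th module and its energy
- \(M,\ \mathcal U\): target manifold and open set of target vector fields
- \(N,\ d\): numbers of output and input nodes
- \(P_i\): symmetrizing factors
- \(T,\ W\): lateral and feedforward weights
- \(x^\alpha,\ p^\alpha\): input patterns and their probabilities

## REFERENCES

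Amari, S., & Takeuchi, A. (1978). Mathematical theory on formation of category detecting nerve cells. *Biological Cybernetics*, 29, 127–136.

Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Lecture Notes in Mathematics*, 1709, 1–68.

Brayton, R. K., & Moser, J. K. (1964). A theory of nonlinear networks I. *Quarterly of Applied Mathematics*, 22, 1–33.

Centorrino, V., Bullo, F., & Russo, G. (2025). Similarity matching networks: Hebbian learning and convergence over multiple time scales. arXiv:2506.06134.

Cohen, M. A., & Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. *IEEE Transactions on Systems, Man, and Cybernetics*, 13, 815–826.

Conley, C. (1978). *Isolated invariant sets and the Morse index*. American Mathematical Society.

Di Marco, M., Forti, M., & Tesi, A. (2002). Existence and characterization of limit cycles in nearly symmetric neural networks. *IEEE Transactions on Circuits and Systems I*, 49, 979–992.

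Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. *Indiana University Mathematics Journal*, 21, 193–226.

Forti, M., & Tesi, A. (1995). New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Transactions on Circuits and Systems I*, 42, 354–366.

Greene, R. E. (1970). Isometric embeddings of Riemannian and pseudo-Riemannian manifolds. *Memoirs of the American Mathematical Society*, 97.

Hirsch, M. W. (1989). Convergent activation dynamics in continuous time networks. *Neural Networks*, 2, 331–349.

Hirsch, M. W., Pugh, C. C., & Shub, M. (1977). *Invariant manifolds*. Lecture Notes in Mathematics, 583.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences*, 81, 3088–3092.

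Lipshutz, D., & Lipshutz, R. J. (2026). Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170.

Nash, J. (1956). The imbedding problem for Riemannian manifolds. *Annals of Mathematics*, 63, 20–63.

Ninou, H., Kadmon, J., & Cayco-Gajic, N. A. (2025). Curl descent: non-gradient learning dynamics with sign-diverse plasticity. arXiv:2510.02765.

Parter, S. V., & Youngs, J. W. T. (1962). The symmetrization of matrices by diagonal matrices. *Journal of Mathematical Analysis and Applications*, 4, 102–110.

Pehlevan, C., Sengupta, A. M., & Chklovskii, D. B. (2018). Why do similarity matching objectives lead to Hebbian/anti-Hebbian networks? *Neural Computation*, 30, 84–124.

Poláčik, P. (1995). High-dimensional ω-limit sets and chaos in scalar parabolic equations. *Journal of Differential Equations*, 119, 24–53.

Seung, H. S., Richardson, T. J., Lagarias, J. C., & Hopfield, J. J. (1998). Minimax and Hamiltonian dynamics of excitatory-inhibitory networks. *Advances in Neural Information Processing Systems*, 10.

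Seung, H. S., & Zung, J. (2017). A correlation game for unsupervised learning yields computational interpretations of Hebbian excitation, anti-Hebbian inhibition, and synapse elimination. arXiv:1704.00646.

Tao, T. (2017). On the universality of potential well dynamics. arXiv:1707.02389.

Taussky, O., & Zassenhaus, H. (1959). On the similarity transformation between a matrix and its transpose. *Pacific Journal of Mathematics*, 9, 893–896.

Troyer, T. W. (1996). Feedforward Hebbian learning with nonlinear output units: a Lyapunov approach. *Neural Networks*, 9.

Vakulenko, S. A. (2000). Dissipative systems generating any structurally stable chaos. *Advances in Differential Equations*, 5, 1139–1178.

## APPENDIX

### A1. Lemmas on the Lateral Matrix

We first recall why (4) implies (H). An equilibrium \(y^*\) of (1) exists by Brouwer's theorem. Put \(\zeta=g(y)-g(y^*)\). The nonnegative function \(\sum_i\int_{y_i^*}^{y_i}(g(s)-g(y_i^*))\,ds\) has time derivative

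\[
-\zeta\cdot(y-y^*)+\zeta\cdot T\zeta\le-c|\zeta|^2,\qquad c>0 .
\]

Thus \(\zeta\) is square integrable, and \(\dot y=-(y-y^*)+T\zeta\) gives \(y\to y^*\). The same argument shows that every solution of the linearization tends to zero.

The first lemma is the classical criterion for diagonal symmetrization (Parter & Youngs, 1962), applied to each module.

**Lemma 1.** *\(T\) is loop symmetric if and only if (7) holds for some \(P_i>0\).*

**Proof.** Assume (7). A loop with nonzero product in either direction lies within one module, and multiplying (7) around it gives (6). Likewise \(T_{ij}T_{ji}\neq0\) puts \(i\) and \(j\) in one module, and (5) follows.

Conversely, let \(T\) be loop symmetric, and let \(T_{ij}\neq0\) with \(i\ne j\) in one module. This connection lies on a loop of distinct nodes with nonzero product. Hence \(T_{ji}\ne0\), directly if the loop has two nodes and by (6) otherwise. By (5), \(T_{ij}/T_{ji}>0\). By (6), these ratios multiply to one around each loop, and so around each closed walk in the module. We may therefore set \(P=1\) at one node of each module and propagate the rule \(P_j=P_iT_{ij}/T_{ji}\). ∎

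**Lemma 2.** *Let \(g\) be a sigmoid and assume (H). If \(T\) is not loop symmetric, there are nodes \(i\ne j\) and a number \(\rho>0\) with*

\[
(1,-\rho)\in\operatorname{span}\{(R_{ij}(a),R_{ji}(a)):a\in\mathbb R^N\}.
\]

**Proof.** Every \(y\) is the equilibrium for \(a=y-Tg(y)\). Since \(g\) is bounded and nonconstant, \(g'\) takes all values in some interval \((0,\varepsilon)\). By (2), the matrices \(R(a)\) therefore include all \((\Delta-T)^{-1}\) with \(\Delta=\operatorname{diag}(t_1,\dots,t_N)\) and \(t_k>1/\varepsilon\).

By Lemma 1 there is a module on which (7) has no positive solution. As \(T\) is block triangular, the block of \((\Delta-T)^{-1}\) belonging to this module is the inverse of the corresponding block of \(\Delta-T\). So we may assume that the module is the whole network.

Regard the entries of \(R=(\Delta-T)^{-1}\) as rational functions of \(t_1,\dots,t_N\). They satisfy

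\[
\partial R_{ij}/\partial t_k=-R_{ik}R_{kj}. \tag{A1}
\]

The expansion \(R=\Delta^{-1}+\Delta^{-1}T\Delta^{-1}+\cdots\) shows that \(R_{ij}\not\equiv0\) when \(i=j\) or \(T_{ij}\neq0\). By (A1), \(R_{ik}\not\equiv0\) and \(R_{kj}\not\equiv0\) imply \(R_{ij}\not\equiv0\). Strong connectivity now shows that no entry vanishes identically.

Suppose the lemma fails. Each of the spans is then a line of positive slope, so \(R_{ji}\equiv\rho_{ij}R_{ij}\) with constants \(\rho_{ij}>0\), where \(\rho_{ii}=1\). Differentiating with (A1) gives \(R_{jk}R_{ki}=\rho_{ij}R_{ik}R_{kj}\). Hence \(\rho_{ik}\rho_{kj}=\rho_{ij}\) for all \(i,j,k\).

With \(P_i=\rho_{i1}\) we obtain \(\rho_{ij}=P_i/P_j\), so \(PR\) is symmetric for \(P=\operatorname{diag}(P_i)\). Its inverse \((\Delta-T)P^{-1}\) is then symmetric, and therefore so is \(PT\). This contradicts the choice of module. ∎

### A2. Proof of the Lyapunov Theorem

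By (2), \(R\) is block triangular in the same way as \(T\). The activities and outputs in \(J_k\), and hence \(V_k\), thus depend only on the weights onto \(J_1,\dots,J_k\). These weights form an autonomous system, which we call the \(k\)th truncation.

Differentiating \(y_i^\alpha=W_i\cdot x^\alpha+\sum_jT_{ij}z_j^\alpha\) gives

\[
\frac{d}{dt}\Gamma(y_i^\alpha)=z_i^\alpha\Big(\dot W_i\cdot x^\alpha+\sum_jT_{ij}\dot z_j^\alpha\Big).
\]

By (7),

\[
\frac{d}{dt}\,\frac12\sum_{i,j\in J_k}P_iT_{ij}z_i^\alpha z_j^\alpha=\sum_{i,j\in J_k}P_iT_{ij}z_i^\alpha\dot z_j^\alpha .
\]

Substitute both into the derivative of (8). The terms in \(\dot z_j^\alpha\) with \(j\in J_k\) cancel, and \(W_i-\sum_\alpha p^\alpha z_i^\alpha x^\alpha=-\dot W_i\). This proves (9).

*(i)* Take times \(t_1<t_2\) on a nonconstant trajectory. Let \(J_k\) be the first module whose weights are not constant on \([t_1,t_2]\). On that interval \(V_1,\dots,V_{k-1}\) are constant and the last term of (9) vanishes. Hence \(V_k(t_2)<V_k(t_1)\).

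*(ii)* When \(g\) is bounded, so is every forward trajectory. Along it, \(V_k\), \(z^\alpha\) and \(R(Wx^\alpha)\) are bounded. Let \(I_k(t)\) be the integral over \([0,t]\) of the squared speed of the \(k\)th truncation, with \(I_0=0\). The last term of (9) is bounded by a constant times the speed of truncation \(k-1\). Integration and the Cauchy–Schwarz inequality give

\[
I_k\le I_{k-1}+\text{const}\cdot\big(1+\sqrt{tI_{k-1}}\big).
\]

By induction, \(I_k=O(t^{1-1/2^{k-1}})\).

*(iii)* We use three standard facts about flows (Conley, 1978; Benaïm, 1999, Section 5 and Proposition 6.4).

1. Limit sets of bounded trajectories are internally chain transitive, and so are the chain components of a flow on a compact metric space. Internally chain transitive sets are connected.
2. Suppose a flow has finitely many equilibria, and a continuous function strictly decreases along all its other trajectories. Then every compact internally chain transitive set consists of equilibria.
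3. A flow on a compact metric space has a continuous function that strictly decreases along every trajectory outside the chain recurrent set.

The equilibria of (3) form a compact set, so they are finite in number. By Brouwer's theorem, each equilibrium of a truncation extends to one of (3). Hence each truncation has finitely many equilibria.

Let \(\mathcal K\) be a compact internally chain transitive set. Its projection \(\mathcal K_k\) to the \(k\)th truncation is also internally chain transitive. Suppose \(\mathcal K_{k-1}\) is a single equilibrium, a condition that is vacuous for \(k=1\). Then \(\mathcal K_k\) lies in the invariant affine space above that point. There, by (9), \(V_k\) strictly decreases away from the equilibria. By facts 1 and 2, \(\mathcal K_k\) is a single equilibrium. By induction so is \(\mathcal K\). In particular, every trajectory converges.

Finally, the flow is complete, and so extends to the one-point compactification of weight space. All sufficiently large balls are trapping regions. Every chain component other than \(\{\infty\}\) is therefore bounded, and hence is an equilibrium. Fact 3 supplies the required real-valued function. ∎

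### A3. Lemmas on Invariant Manifolds

We use the persistence theorem in the following form (Fenichel, 1971; Hirsch et al., 1977, Theorem 4.1).

> Let \(M'\) be normally attracting for a \(C^1\) vector field \(Z\). Every vector field sufficiently \(C^1\)-close to \(Z\) on a neighborhood of \(M'\) has a normally attracting manifold that is the image of an embedding of \(M'\). As the perturbation tends to zero, the embedding tends to the inclusion in \(C^1\), and the exponents may be taken arbitrarily near \(\ell_\perp\) and \(\ell_\parallel\).

We also use the following observation.

**(N)** Let \(M'\) be normally attracting inside a locally invariant \(C^1\) submanifold \(\mathcal N\). Suppose that along \(M'\) the linearized flow contracts the normal bundle of \(\mathcal N\) at an exponential rate \(\ell>\ell_\parallel\). Then \(M'\) is normally attracting in the ambient space.

Indeed, the linearized flow on the full normal bundle of \(M'\) is block triangular. By variation of constants, its norm is \(O\big((1+t)e^{-\min(\ell,\ell_\perp)t}\big)\).

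**Lemma 3.** *(a) If \(Z\) realizes \(\mathcal U\) on \(M'\), then every vector field sufficiently \(C^1\)-close to \(Z\) near \(M'\) realizes \(\mathcal U\) on a nearby manifold.*

*(b) Let \(f\) and \(k\) be \(C^1\) near \(M'\times\{0\}\), and let \(f(\cdot,0)\) realize \(\mathcal U\) on \(M'\subset\mathbb R^n\). For all small \(\delta>0\), the system*

\[
\dot\xi=\delta f(\xi,\eta),\qquad\dot\eta=-\eta+\delta k(\xi,\eta) \tag{A2}
\]

*realizes \(\mathcal U\) on a manifold that tends to \(M'\times\{0\}\) as \(\delta\to0\).*

**Proof.** (a) Keep the same map \(\pi\). By persistence it restricts to a diffeomorphism on the perturbed manifold, and the inverse \(h\) is \(C^1\)-close to the original inverse. The induced vector field on \(M\) is \(D\pi(h)\,\tilde Z(h)\), where \(\tilde Z\) is the perturbed field. It is \(C^1\)-close to the original induced field, and \(\mathcal U\) is open.

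(b) Multiply \(f\) and \(k\) by a compactly supported cutoff equal to one near \(M'\times\{0\}\), and regard \(\xi\) as a point of a large flat torus. For \(\delta=0\), the torus \(\eta=0\) is normally attracting with \(\ell_\perp=1\). For small \(\delta\) it persists as an invariant graph \(\eta=h_\delta(\xi)\) with normal rate at least \(1/2\), and \(h_\delta\to0\) in \(C^1\).

On this graph \(\dot\xi=\delta f(\xi,h_\delta(\xi))\). By (a), this field realizes \(\mathcal U\) near \(M'\), with \(\ell_\parallel=O(\delta)\). Now apply (N). The resulting manifold lies where the cutoff equals one. ∎

### A4. Universality of the Circuit Equations

**Lemma 4.** *For every \(M\) and \(\mathcal U\), some system (10) with polynomial \(U\) realizes \(\mathcal U\).*

**Proof.** In this proof a *metric* is a smooth nondegenerate symmetric bilinear form, possibly indefinite.

We use one construction twice. Let \(e\) be a smooth section of a vector bundle, and let \(\theta\) be a smooth section of the dual bundle that vanishes near the zeros of \(e\). Away from those zeros, choose a smooth dual section \(\tau\) with \(\tau(e)=1\). Then

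\[
B=\theta\otimes\tau+\tau\otimes\theta-\theta(e)\,\tau\otimes\tau, \tag{A3}
\]

extended by zero, is smooth and symmetric. It satisfies \(Be=\theta\), and vanishes wherever \(\theta\) does.

*Step 1: a gradient flow with \(M\) as an attractor.* Choose a smooth \(X\in\mathcal U\) with nondegenerate zeros. Using a cutoff, replace \(X\) by its linear part in a small coordinate ball around each zero. This change is \(C^1\)-small and creates no new zeros. We may thus assume that \(X=Au\) in coordinates \(u\) near each zero.

For every real square matrix \(A\) there is a nonsingular symmetric \(G_A\) with \(G_AA\) symmetric (Taussky & Zassenhaus, 1959). Near each zero we therefore have \(G_AX=d(\frac12u^\top G_AAu)\). Extend these local data to a symmetric tensor \(G_1\) and a function \(E_0\) on \(M\). Apply (A3) with \(e=X\) and \(\theta=dE_0-G_1X\), and put \(G_0=G_1+B\). Then

\[
G_0X=dE_0\quad\text{on } M,
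\]

and \(G_0\) is nondegenerate near the zeros of \(X\). Choose a smooth \(\chi:M\to[0,1]\) that equals one near those zeros and is supported where \(G_0\) is nondegenerate.

Write points of \(T^*M\) as \((u,\psi)\), and identify \(M\) with the zero section. Along \(M\) the tangent space is \(T_uM\oplus T_u^*M\). The form

\[
G\big((b,\nu),(b',\nu')\big)=G_0(b,b')+\nu(b')+\nu'(b)
\]

is nondegenerate on it, and extends to a metric \(G\) near \(M\). For a constant \(\Lambda>0\), define

\[
E_1=E_0(u)+\psi(X(u))+\Lambda Q,\qquad Q=\tfrac12\chi(u)\,G_0^{-1}(\psi,\psi),
\]

\[
Z=\operatorname{grad}_GE_1-\Lambda(1-\chi(u))\,(0,\psi).
\]

Along \(M\) we have \(dE_1=G((X,0),\cdot)\), so \(Z=(X,0)\) there. Moreover,

\[
\operatorname{grad}_GQ=(\chi G_0^{-1}\psi,\,-\chi\psi)+O(|\psi|^2).
\]

The terms containing \(\Lambda\) thus add \(-\Lambda\psi+O(|\psi|^2)\) to \(\dot\psi\). They multiply the linearized flow on the normal bundle by \(e^{-\Lambda t}\). Fix \(\Lambda\) so large that \(M\) is normally attracting for \(Z\).

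The field \(X\) has no zeros on the support of \(1-\chi\). Hence, in a small neighborhood of \(M\), \(dE_1\neq0\) at all points over that support. So \(\theta=Z-\operatorname{grad}_GE_1\) vanishes near the zeros of \(e=dE_1\), and it also vanishes on \(M\). Take \(B\) from (A3) for this pair. Then \(G^{-1}+B\) is nondegenerate near \(M\), and is the inverse of a metric \(G'\). By construction, \(Z=\operatorname{grad}_{G'}E_1\).

*Step 2: making the metric flat.* On a relatively compact neighborhood \(\mathcal N\) of \(M\), choose a Riemannian metric \(h\) such that \(G'+h\) is also Riemannian. Every smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space (Nash, 1956). Embed \((\mathcal N,G'+h)\) in \(\mathbb R^{n_0}\) and \((\mathcal N,h)\) in \(\mathbb R^q\). The product map embeds \((\mathcal N,G')\) isometrically in \(\mathbb R^{n_0}\times\mathbb R^q\), equipped with the form \(\langle\xi,\xi\rangle=|u|^2-|w|^2\) for \(\xi=(u,w)\) (cf. Greene, 1970).

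The tangent spaces of \(\mathcal N\) are nondegenerate for this form, so their orthogonal complements are transverse to them. Each \(\xi\) near \(M\) thus has a smooth decomposition \(\xi=\varpi(\xi)+\nu(\xi)\), with \(\varpi(\xi)\in\mathcal N\) and \(\nu(\xi)\) orthogonal to \(\mathcal N\) at \(\varpi(\xi)\). Put

\[
E=E_1\circ\varpi-\tfrac12\Lambda'\langle\nu,\nu\rangle .
\]

On \(\mathcal N\), the gradient of \(E_1\circ\varpi\) is \(Z\). The gradient of \(\frac12\langle\nu,\nu\rangle\) is \(\nu\), because \(\langle\nu,d\varpi\rangle=0\). Hence \(\mathcal N\) is locally invariant under the gradient flow of \(E\), and the last term multiplies the linearized flow on its normal bundle by \(e^{-\Lambda't}\). By (N), for large \(\Lambda'\) the system

\[
\dot u=\nabla_uE,\qquad\dot w=-\nabla_wE \tag{A4}
\]

realizes \(\mathcal U\). The map \(\pi\) is \(\varpi\) followed by the projection of \(T^*M\) onto \(M\).

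*Step 3: making the coupling linear.* In (10), take \(\xi=(u,w)\), \(U=E-K|w|^2\) and \(Cv=(0,\sqrt2Kv)\). Replace \(v\) by the coordinate

\[
\eta=K(v-\sqrt2\,w)+\sqrt2\,\nabla_wE .
\]

Substitution gives

\[
\dot u=\nabla_uE,\qquad \dot w=-\nabla_wE+\sqrt2\,\eta,\qquad \dot\eta=-K\eta+\sqrt2\,\frac{d}{dt}\nabla_wE .
\]

By the first two equations, the last term is a smooth function of \((u,w,\eta)\) that does not depend on \(K\). In the time variable \(Kt\), the system has the form (A2) with \(\delta=1/K\), and its reduced field is (A4). By Lemma 3(b) it realizes \(\mathcal U\) for large \(K\).

Finally, approximate \(U\) by a polynomial in the \(C^2\) norm near the invariant manifold, and apply Lemma 3(a). ∎

### A5. Construction of the Environment

**Lemma 5.** *Under the hypotheses of Theorem 3, suppose that a system (10) with polynomial \(U\) realizes \(\mathcal U\). Then eqn (3) realizes \(\mathcal U\) in some environment with \(n+q+N\) input nodes.*

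**Proof.** Take \(i,j,\rho\) from Lemma 2. After rescaling \(v\) and \(C\), the given system reads

\[
\dot\xi=\nabla U(\xi)+Cv,\qquad\dot v=Kv-\rho\,C^\top\xi . \tag{A5}
\]

For now let \(W\) have \(n+q\) columns. Identify \(\xi_m\) with \(W_{im}\) and \(v_l\) with \(W_{j,n+l}\). Let \(\Pi\) be the projection that sets all other entries to zero. Fix a closed ball \(\Omega\) of matrices whose interior contains the manifold on which (A5) realizes \(\mathcal U\).

Let \(g^-<g^+\) be the limits of \(g\) at \(-\infty\) and \(+\infty\), and put \(\gamma=g^+-g^-\). Since \(y(a)-a\) is bounded,

\[
F(\kappa a)\to H(a)\quad\text{as }\kappa\to\infty \tag{A6}
\]

whenever no coordinate of \(a\) is zero. Here \(H_k(a)\) is \(g^+\) if \(a_k>0\) and \(g^-\) if \(a_k<0\).

*Step 1: a cone of Hebbian terms.* We temporarily allow biases. Let \(\mathcal C\) be the closure in \(C^1(\Omega)\) of the finite sums

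\[
B+\sum_\alpha\mu^\alpha F(Wx^\alpha+c^\alpha)(x^\alpha)^\top,\qquad\mu^\alpha>0, \tag{A7}
\]

where \(B\) is any constant matrix and \(c^\alpha\in\mathbb R^N\). This is a closed convex cone. We claim that it contains

- **(I)** \(R(c)\,Wxx^\top\), for all \(c\) and \(x\);
- **(II)** \(\varphi(W_k\cdot x)\,e_kx^\top\), for all \(k\) and \(x\), and all smooth \(\varphi\) with \(\varphi'>0\) on the range of \(W_k\cdot x\) over \(\Omega\).

Field (I) is the \(C^1\) limit of \(\varepsilon^{-2}[F(c+\varepsilon Wx)-F(c)](\varepsilon x)^\top\) as \(\varepsilon\downarrow0\).

For (II), choose a product \(\omega(c)=\prod_l\omega_l(c_l)\) of smooth, compactly supported probability densities. Let \(\omega_k\) be a positive multiple of \(\varphi'\) on the range of \(W_k\cdot x\). For \(l\neq k\), let \(\omega_l\) vanish on the range of \(W_l\cdot x\). Put

\[
F_\kappa(a)=\int F(\kappa(a-c))\,\omega(c)\,dc=\int F(\kappa c)\,\omega(a-c)\,dc .
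\]

Riemann sums for the first integral show that \(F_\kappa(Wx)x^\top\in\mathcal C\). Apply (A6) and dominated convergence to the second integral. It follows that \(F_\kappa\) converges, locally in \(C^1\), to the map whose \(l\)th component is \(g^-+\gamma\int_{-\infty}^{a_l}\omega_l\). At \(a=Wx\), this is a constant vector plus a positive multiple of \(\varphi(W_k\cdot x)e_k\). The claim follows.

*Step 2: the slow weights.* Suppose \(W=\Pi W\) and \(x=e_m\pm e_{n+l}\). Field (I) then contributes

\[
R_{ii}\xi_m\pm R_{ij}v_l\ \text{ to }\dot\xi_m,\qquad R_{jj}v_l\pm R_{ji}\xi_m\ \text{ to }\dot v_l,
\]

and nothing to the other coordinates of \((\xi,v)\). Both signs are available. By Lemma 2, some nonnegative combination \(Y_1\) of such fields contributes the couplings \(Cv\) and \(-\rho C^\top\xi\), together with diagonal linear terms.

By polarization, \(U\) is a finite sum \(\sum_bU_b(x_b\cdot\xi)\) of polynomials in single linear forms. Apply (II) in row \(i\) with \(\varphi(t)=U_b'(t)+k_bt\), for large constants \(k_b\). The sum \(Y_2\) of these fields contributes \(\nabla U(\xi)\) to \(\dot\xi\), together with a symmetric linear term.

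There are thus symmetric matrices \(A_1\) and \(A_2\) such that the field

\[
Y=Y_1+Y_2-(A_1\xi,\,A_2v)
\]

has \(\Pi Y(\Pi W)\) equal to the right side of (A5).

For small \(\delta>0\), the matrices \(I-\delta A_1\) and \(I-\delta A_2\) are positive definite, and so are sums of matrices \(xx^\top\). By (II) with \(\varphi(t)=t\), the field \(\Pi W-\delta(A_1\xi,A_2v)\) lies in \(\mathcal C\). Hence \(\Pi W+\delta Y\in\mathcal C\).

Adjoin an \(N\times N\) matrix variable \(\Xi\), and consider

\[
\dot W=-W+\Pi W+\delta Y(W),\qquad\dot\Xi=-\Xi .
\]

This has the form (A2), with slow variable \(\Pi W\) and fast variable \((W-\Pi W,\Xi)\). Fix \(\delta\) so small that it realizes \(\mathcal U\) in the interior of \(\hat\Omega=\Omega\times\{\|\Xi\|\le1\}\). By Lemma 3(a) and the definition of \(\mathcal C\), the same is true of some system

\[
\dot W=-W+B+\sum_\alpha\mu^\alpha F(Wx^\alpha+c^\alpha)(x^\alpha)^\top,\qquad\dot\Xi=-\Xi . \tag{A8}
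\]

*Step 3: removing the biases.* Choose an invertible matrix \(S\) with columns \(\sigma_1,\dots,\sigma_N\in\{\pm1\}^N\), and write \(B=\sum_l\sigma_lb_l^\top\). Add \(N\) input nodes, with weights \(\Theta=sS+\Xi\) for a large constant \(s\). Write \(\hat W=(W,\Theta)\).

The patterns \(\hat x^\alpha=(x^\alpha,\,s^{-1}S^{-1}c^\alpha)\) satisfy

\[
\hat W\hat x^\alpha=Wx^\alpha+c^\alpha+s^{-1}\Xi S^{-1}c^\alpha .
\]

Therefore, in \(C^1(\hat\Omega)\) as \(s\to\infty\),

\[
F(\hat W\hat x^\alpha)(\hat x^\alpha)^\top\to\big(F(Wx^\alpha+c^\alpha)(x^\alpha)^\top,\ 0\big). \tag{A9}
\]

Next put \(\hat b_l=(b_l,se_l)\), so that \(\hat W\hat b_l=Wb_l+s\,\Xi e_l+s^2\sigma_l\). For any fixed large \(s\), throughout \(\hat\Omega\) the matrix \(\Theta\) is invertible and \(\hat W\hat x\) has sign vector \(\sigma_l\) for all \(\hat x\) in a small ball around \(\hat b_l\). Let \(\omega\) be a smooth probability density supported in that ball, with mean \(\hat b_l\). Define

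\[
\Psi_{l,\kappa}(\hat W)=\frac1\gamma\int\big[F(\kappa\hat W\hat x)-F(-\kappa\hat W\hat x)\big]\,\hat x^\top\omega(\hat x)\,d\hat x .
\]

Its Riemann sums converge in \(C^1(\hat\Omega)\). They are nonnegative combinations of unbiased Hebbian terms, with patterns \(\pm\kappa\hat x\).

Change variables by \(\hat x=(x,\Theta^{-1}(a-Wx))\). The integrand becomes \(F(\kappa a)-F(-\kappa a)\) times a smooth function of \((\hat W,x,a)\). That function is independent of \(\kappa\) and is supported in a fixed compact set of \((x,a)\). By (A6) and dominated convergence, \(\Psi_{l,\kappa}\) converges in \(C^1(\hat\Omega)\), as \(\kappa\to\infty\), to

\[
\frac1\gamma\int\big[H(\hat W\hat x)-H(-\hat W\hat x)\big]\,\hat x^\top\omega(\hat x)\,d\hat x=\sigma_l\hat b_l^\top .
\]

These limits sum to the constant \((B,sS)\), and \(-\hat W+(B,sS)=(-W+B,\,-\Xi)\).

Combine this with (A9). Choose first \(s\), then \(\kappa\), and then the Riemann sums. We find that (A8) is approximated arbitrarily well in \(C^1(\hat\Omega)\), in the coordinates \((W,\Xi)\), by systems with finitely many patterns and no biases:

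\[
\frac{d\hat W}{dt}=-\hat W+\sum_\alpha\hat\mu^\alpha F(\hat W\hat x^\alpha)(\hat x^\alpha)^\top,\qquad\hat\mu^\alpha>0. \tag{A10}
\]

By Lemma 3(a), one of these systems realizes \(\mathcal U\).

*Step 4: normalization.* Let \(\mu=\sum_\alpha\hat\mu^\alpha\). Take probabilities \(\hat\mu^\alpha/\mu\), patterns \(\sqrt\mu\,\hat x^\alpha\), and weights \(\hat W/\sqrt\mu\). This linear change of variables turns (A10) into eqn (3). ∎

### A6. Proof of the Universality Theorem and of Theorem 1

Lemmas 4 and 5 give an environment in which eqn (3) realizes \(\mathcal U\). The right side of (3) depends continuously on the patterns and probabilities, in the \(C^1\) norm on compact sets. Lemma 3(a) therefore gives persistence under small changes of the environment.

For the last assertion of Theorem 3, take \(n=q=1\), \(U=\xi^2/2-\xi^4/12\), \(C=1\) and \(K=0\). Then (10) is van der Pol's equation, which has a hyperbolic attracting limit cycle. It thus realizes the set of nowhere vanishing vector fields on the circle. Lemma 5 yields an attracting limit cycle of (3) with \(N+2\) input nodes. This proves Theorem 3.

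In Theorem 1, (a) implies (b) and (c) by Theorem 2. Each of (b) and (c) excludes nonconstant periodic orbits, and so implies (d). Finally, (d) implies (a) by Theorem 3. ∎
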